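\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbf{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Op}{\mathrm{Op}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\LL}{\mathcal{L}}

\title{Optimal Constants in Total Variation Estimates\\
for the Energy of Bilinear Quantum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boussa\"id, Caponigro and Chambrion showed on two examples that Kato's energy
estimates, in terms of the total variation of the control, have the right order
of magnitude. We find the optimal constants and pass from examples to whole
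classes of systems. The duration of the controls is unrestricted.

On any closed connected manifold with smooth potentials, the largest energy that
a control of total variation $L$, starting and ending at zero, can produce is
$\frac12(\max W-\min W)L+o(L)$, where $W$ is the coupling potential. One family
of controls achieves this for all initial states in $H^2$, with no
controllability assumption. For nonconstant $W$, linear growth persists with
arbitrarily small amplitudes, and on the circle the constant is unchanged. For a
coupling of relative bound $\beta$ and amplitudes at most $\rho<1/\beta$, the
best exponent valid for all systems is $\beta/(1-\rho^2\beta^2)$. For elliptic
polynomial oscillators in any dimension, every polynomial coupling of the same
degree as the confining potential yields exponential growth.
\end{abstract}

\section{INTRODUCTION}

\subsection{Control of quantum systems}

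A particle moving on a Riemannian manifold $\Omega$, in a potential $V$ and an
external field of profile $W$ and intensity $u(t)$, obeys the equation
\begin{equation}\label{EQ_bilinear}
\ii\frac{\partial\psi}{\partial t}=(-\Delta+V)\psi+u(t)W\psi,
\qquad \psi(t)\in L^2(\Omega,\mathbf C).
\end{equation}
Approximate controllability of \eqref{EQ_bilinear} is known under non-resonance
conditions \cite{Nersesyan,BCCS} and, with several controls, for special families
of potentials \cite{BP}. We study a quantitative question that makes sense
whether or not the system is controllable: how much energy can a control of given
size supply?

\subsection{Energy and total variation}

The $L^p$ norms of $u$ with $p>1$ do not answer this question \cite{energy}. The
total variation $TV(u)$ does provide upper bounds. They go back to Kato
\cite{Kato} and were developed for bilinear systems in \cite{lowreg,regular}.
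They are linear in $TV(u)$ for a bounded coupling $B$, and exponential for a
coupling of relative bound $\beta>0$.

The closest work to ours is the note \cite{TV} by Boussa\"id, Caponigro and
Chambrion. It contains the only matching lower bounds that we know of.
Proposition~2 there gives one system, the planar rotor, with linear growth of
slope $\|B\|/4$. Proposition~3 there gives one system, a perturbed harmonic
oscillator, with exponential growth. The stated exponent is $\sqrt{2/3}\,\beta$,
against the upper bound $\beta/(1-\rho\beta)$ for amplitudes below $\rho$
\cite[Proposition~6]{TV}. Both constructions start from the first eigenstate and
climb an explicit spectrum one level at a time.

There is also a large literature on the growth of Sobolev norms as a function of
time, see for instance \cite{Nersesyan,MR,Maspero,HM,DN}. It does not address the
optimal dependence on $TV(u)$.

\subsection{Framework and notations}

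In a separable Hilbert space $\mathcal H$ we consider $\psi'=(A+u(t)B)\psi$, with
$A=-\ii H_0$ and $B=-\ii W$.

\begin{assumption}\label{ASS}
The operator $H_0\geq1$ is self-adjoint with compact resolvent. The operator $W$
is symmetric on $D(A)$ and has a finite relative bound
\[
\beta=\|B\|_A=\inf\{a\geq0\mid \exists b,\ \forall\psi\in D(A),\
\|B\psi\|\leq a\|A\psi\|+b\|\psi\|\}.
\]
\end{assumption}

In \eqref{EQ_bilinear} we always take $V\geq1$. For $V$ bounded below, this only
changes a global phase. We fix an orthonormal basis $(\phi_j)$ with
$H_0\phi_j=\lambda_j\phi_j$. A \emph{state} is a unit vector $\psi$ of $D(A)$. Its
\emph{energy} is $E(\psi)=\langle\psi,H_0\psi\rangle\leq\|A\psi\|$.

The letter $\rho$ denotes a bound on the amplitude of the controls, with $\rho>0$
and $\rho\beta<1$. When $B$ is bounded we allow $\rho=\infty$. For
$|u|\leq\rho$, the operator $H_u=H_0+uW$ is self-adjoint on $D(A)$ and has compact
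resolvent.

\begin{definition}
A \emph{control} $u$ takes finitely many real values $u_1,\dots,u_n$ during
successive times $t_1,\dots,t_n>0$. With $u_0=u_{n+1}=0$, its propagator and its
total variation are
\[
\Upsilon^u=e^{-\ii t_nH_{u_n}}\cdots e^{-\ii t_1H_{u_1}},\qquad
TV(u)=\sum_{j=0}^n|u_{j+1}-u_j|.
\]
We write $\U_\rho(L)$ for the set of controls with $\max_j|u_j|\leq\rho$ and
$TV(u)\leq L$. If the $t_j$ are allowed to be arbitrary real numbers, we speak of
a \emph{signed control}.
\end{definition}

No bound is imposed on the duration. The switching on and off are both counted in
$TV(u)$, which does not affect the examples of \cite{TV}, whose controls vanish at
both ends. Our upper bounds extend to all controls of bounded variation, by the
approximation procedure of \cite{lowreg} and the lower semicontinuity of
$\|A\cdot\|$.

\subsection{Main results}

\subsubsection{Bounded case}

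\begin{assumption}\label{ASS_manifold}
The Riemannian manifold $\Omega$ is smooth, compact, connected and without
boundary. The functions $V$ and $W$ are real and smooth, $W$ is not constant, and
$H_0=-\Delta+V$. We set $\kappa=\frac12(\max W-\min W)$.
\end{assumption}

\begin{thm}\label{THM_bounded}
Under Assumption~\ref{ASS_manifold}, there are controls $u_L\in\U_\infty(L)$ such
that, for every state $\psi$,
\begin{equation}\label{EQ_quasimode}
\|(H_0-\kappa L)\Upsilon^{u_L}\psi\|=o(L)\qquad\text{as }L\to\infty .
\end{equation}
Moreover, for every state $\psi$,
\begin{equation}\label{EQ_slope}
\lim_{L\to\infty}\frac1L\sup_{u\in\U_\infty(L)}E(\Upsilon^u\psi)
=\lim_{L\to\infty}\frac1L\sup_{u\in\U_\infty(L)}\|A\Upsilon^u\psi\|=\kappa .
\end{equation}
\end{thm}

Resonances, multiple eigenvalues and symmetries are all permitted. The controls of
Theorem~\ref{THM_bounded} have large amplitude. For small amplitudes we prove the
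following.

\begin{thm}\label{THM_small}
Let Assumption~\ref{ASS_manifold} hold and let $\rho>0$ be arbitrary.
\begin{enumerate}
\item[(a)] There are $c>0$, depending only on $\Omega$ and $W$, and controls
$u_L\in\U_\rho(L)$ such that $E(\Upsilon^{u_L}\psi)/L\to c$ for every state
$\psi$.
\item[(b)] Suppose that some geodesic $\gamma:\R\to\Omega$ passes through a global
maximum and a global minimum of $W$, and that $\nabla W$ is tangent to $\gamma$
all along $\gamma$. Then Theorem~\ref{THM_bounded} holds with $\U_\rho(L)$ in
place of $\U_\infty(L)$.
\end{enumerate}
\end{thm}

The hypothesis of (b) holds for every $W$ on a circle, and for every zonal $W$ on
a round sphere. For the planar rotor, $W=\cos\theta$ and $\kappa=\|B\|$. The slope
$\|B\|/4$ of \cite{TV} is thus replaced by the optimal slope $\|B\|$, still with
arbitrarily small amplitude.

\subsubsection{Unbounded case}

For a state $\psi$, define the exponents
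$\Lambda^-_\rho(\psi)\leq\Lambda^+_\rho(\psi)$ by
\[
\Lambda^-_\rho(\psi)=\liminf_{L\to\infty}\frac1L\log
\sup_{u\in\U_\rho(L)}E(\Upsilon^u\psi),\qquad
\Lambda^+_\rho(\psi)=\limsup_{L\to\infty}\frac1L\log
\sup_{u\in\U_\rho(L)}\|A\Upsilon^u\psi\| .
\]
The next result closes the gap between the two exponents of \cite{TV} by improving
both.

\begin{thm}\label{THM_exponent}
Let $0<\rho<\infty$ and $\rho\beta<1$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ASS}, every state satisfies
$\Lambda^+_\rho(\psi)\leq\beta/(1-\rho^2\beta^2)$.
\item[(b)] For $\beta>0$, the operators $H_0=-\partial_x^2+x^2$ and
$W=\beta(\partial_x^2+x^2)$ in $L^2(\R)$ satisfy Assumption~\ref{ASS} with
relative bound $\beta$, and every state satisfies
$\Lambda^-_\rho(\psi)=\Lambda^+_\rho(\psi)=\beta/(1-\rho^2\beta^2)$.
\end{enumerate}
\end{thm}

Exponential growth is not special to the harmonic oscillator.

\begin{thm}\label{THM_polynomial}
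Let $V$ be a real polynomial of degree $m\geq2$ on $\R^d$ whose homogeneous part
of degree $m$ is positive outside the origin. Let $H_0=-\Delta+V$, and let $W$ be
a real polynomial of degree at most $m$. Then Assumption~\ref{ASS} holds. Let
$0<\rho<\infty$ and $\rho\beta<1$. If $\deg W=m$, there is $c>0$ such that
$\Lambda^-_\rho(\psi)\geq c$ for every state $\psi$. If $\deg W<m$, then
$\Lambda^+_\rho(\psi)=0$ for every state $\psi$.
\end{thm}

\subsection{Content of the paper}

Section~\ref{SEC_estimates} contains the upper bounds.
Section~\ref{SEC_localization} provides our substitute for controllability: on
spaces of low energy, the controls can imitate an evolution in imaginary time, and
hence localize all states at once. In Section~\ref{SEC_bounded} this reduces
Theorems~\ref{THM_bounded} and~\ref{THM_small} to finding a single efficient
classical trajectory. Theorems~\ref{THM_exponent}(b) and~\ref{THM_polynomial} are
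proved in Section~\ref{SEC_unbounded}.

\section{ENERGY ESTIMATES}\label{SEC_estimates}

\subsection{Bounded case}

The following is the classical estimate (see \cite[Section~4.3]{lowreg}), written
as an identity between operators.

\begin{proposition}\label{PRO_work}
Let Assumption~\ref{ASS} hold with $W$ bounded, and let $2\kappa$ be the diameter
of the spectrum of $W$. For a signed control $u$, let $U_0=\mathrm{Id}$ and
$U_j=e^{-\ii t_jH_{u_j}}U_{j-1}$. Then, on $D(A)$,
\begin{equation}\label{EQ_work}
(\Upsilon^u)^*H_0\Upsilon^u=H_0+Q(u),\qquad\text{where}\quad
Q(u)=\sum_{j=0}^n(u_{j+1}-u_j)U_j^*WU_j .
\end{equation}
Moreover $\|Q(u)\|\leq\kappa\,TV(u)$, so that
$\|A\Upsilon^u\psi\|\leq\|A\psi\|+\kappa\,TV(u)$ for every state $\psi$.
\end{proposition}

\begin{proof}
Set $U_{n+1}=U_n$. Since $H_{u_{j+1}}$ commutes with its own group,
\[
U_{j+1}^*H_{u_{j+1}}U_{j+1}=U_j^*H_{u_{j+1}}U_j
=U_j^*H_{u_j}U_j+(u_{j+1}-u_j)U_j^*WU_j .
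\]
Summing over $j$ gives \eqref{EQ_work}. The jumps $u_{j+1}-u_j$ add up to zero, so
$Q(u)$ is unchanged when a constant is subtracted from $W$. A suitable constant
reduces the norm of $W$ to $\kappa$.
\end{proof}

\subsection{Unbounded case}

\begin{proposition}\label{PRO_upper}
Let Assumption~\ref{ASS} hold and let $\beta<b<1/\rho$. There is $\mu>0$ such
that, for all $u\in\U_\rho(L)$ and $\psi\in D(A)$,
\[
\|(H_0+\mu)\Upsilon^u\psi\|\leq
\exp\Big(\frac{bL}{1-\rho^2b^2}\Big)\|(H_0+\mu)\psi\| .
\]
\end{proposition}

\begin{proof}
Choose $\mu$ so large that $\|W(H_0+\mu)^{-1}\|\leq b$. For $\psi\neq0$ in $D(A)$
and a real number $v$ with $|v|\leq\rho$, put $y=W\psi$ and $z=(H_v+\mu)\psi$.
Then $z\neq0$ and $\|y\|\leq b\|z-vy\|$. Squaring this inequality and completing
the square, we get
\[
\Big\|y+\frac{b^2v}{1-b^2v^2}\,z\Big\|\leq\frac{b}{1-b^2v^2}\,\|z\| .
\]
Therefore the norm $N_v(\psi)=(1-b^2v^2)^{-1/2}\|(H_v+\mu)\psi\|$ satisfies
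\[
|\partial_v\log N_v(\psi)|
=\Big|\frac{\Re\langle z,y\rangle}{\|z\|^2}+\frac{b^2v}{1-b^2v^2}\Big|
\leq\frac{b}{1-b^2\rho^2}.
\]
The group $e^{-\ii tH_v}$ preserves $N_v$. It remains to integrate the last
inequality across each jump of the control.
\end{proof}

Letting $b$ decrease to $\beta$ proves Theorem~\ref{THM_exponent}(a).

\section{LOCALIZATION WITHOUT CONTROLLABILITY}\label{SEC_localization}

\subsection{The group of propagators}

Reversing time by recurrence is a standard device in quantum control, see for
instance \cite{BB}. What matters here is that it costs no total variation.

\begin{lemma}\label{LEM_recurrence}
Let Assumption~\ref{ASS} hold. For every signed control $u$ of amplitude at most
$\rho$, there are controls $u^k$ with the same values $u_1,\dots,u_n$ such that
$\Upsilon^{u^k}\to\Upsilon^u$ strongly and
$\liminf_kE(\Upsilon^{u^k}\psi)\geq E(\Upsilon^u\psi)$ for every state $\psi$. If
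$W$ is bounded, then also $Q(u^k)\to Q(u)$ strongly.
\end{lemma}

\begin{proof}
Each $H_{u_j}$ has an orthonormal basis of eigenvectors. By Dirichlet's theorem on
simultaneous approximation, there are times $s_{j,k}\to+\infty$ such that
$e^{-\ii s_{j,k}H_{u_j}}\to\mathrm{Id}$ strongly as $k\to\infty$. Replace $t_j$ by
$t_j+s_{j,k}$. All the unitary operators $U_j$ then converge strongly, and so do
their adjoints. Finally, $E$ is lower semicontinuous on $\mathcal H$.
\end{proof}

In the rest of this section Assumption~\ref{ASS} holds, $W$ is bounded and
$\rho\in(0,\infty]$ is fixed. The propagators of the signed controls of amplitude
at most $\rho$ form a group. Let $\G$ be its closure in the unitary group, for the
strong topology. This is again a group. By Lemma~\ref{LEM_recurrence}, the
propagators of ordinary controls are dense in it. We set
\[
\g=\{X\text{ bounded and self-adjoint}\mid e^{\ii tX}\in\G
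\text{ for all }t\in\R\},\qquad
\alpha_t(X)=e^{\ii tH_0}Xe^{-\ii tH_0}.
\]

\begin{lemma}\label{LEM_algebra}
The set $\g$ is a real vector space. It is invariant under conjugation by $\G$ and
closed under weak limits of bounded sequences. It contains $W$, and it contains
$Q(u)$ for every signed control $u$ of amplitude at most $\rho$.
\end{lemma}

\begin{proof}
Invariance is clear, and stability under sums follows from Trotter's product
formula \cite[Theorem~VIII.31]{RS}. If a bounded sequence converges strongly, so
do its exponentials. The closed balls of $\g$ are therefore strongly closed. Being
convex, they are closed in the weak operator topology. For a finite
$\eta\in(0,\rho]$, Trotter's formula gives the strong limit
\begin{equation}\label{EQ_trotter}
e^{-\ii t\eta W}=\lim_{n\to\infty}
\big(e^{\ii tH_0/n}e^{-\ii tH_\eta/n}\big)^n .
\end{equation}
Hence $W\in\g$, and $Q(u)\in\g$ by \eqref{EQ_work}.
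\end{proof}

In particular, if $X\in\g$ and $f$ is real, piecewise continuous and compactly
supported, the strong integral $\int f(t)\alpha_t(X)\,\dd t$ belongs to $\g$.

\subsection{Evolution in imaginary time}

Fix $\lambda\geq\min_j\lambda_j$. Let $P$ be the spectral projection of $H_0$ on
$(-\infty,\lambda]$, let $\LL$ be its finite dimensional range, and let
$P^\perp=\mathrm{Id}-P$. The distance between two subspaces is the norm of the
difference of their orthogonal projections. Let $\mathcal O$ be the closure of
$\{G\LL\mid G\in\G\}$.

\begin{proposition}\label{PRO_imaginary}
For every $X\in\g$, the subspace $e^X\LL$ belongs to $\mathcal O$.
\end{proposition}

Note that $e^X$ is not unitary. In finite dimension, the statement reflects the
classical fact that flag manifolds of compact Lie groups are complex. Our proof
uses the link between the Toda flow and the QR factorization of $e^{sX}$
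\cite{Symes,DLT}; see \cite{Gluza} for a related construction in quantum
computing. To stay inside $\g$, we express the triangular truncation as an average
of $\alpha_t$, as in quasi-adiabatic continuation \cite{HW}. The difficulty is that
this truncation is unbounded in infinite dimension. It diverges only
logarithmically, however, and this suffices for a time step independent of the
regularity of $X$.

\begin{proof}
Write $[Z]=\sup_{t\neq0}\|\alpha_t(Z)-Z\|/|t|$ and $s_0=\pi/32$.

\emph{Step 1: a truncated Hilbert transform.} For $R>1$ and $Z$ bounded, set
\[
J(Z)=\frac1\pi\int_{1/R<|t|<R}\alpha_t(Z)\,\frac{\dd t}{t}.
\]
The map $J$ preserves self-adjointness, preserves $\g$ and commutes with every
$\alpha_t$. Its norm is at most $\frac4\pi\log R$. Moreover
\[
\langle\phi_k,J(Z)\phi_j\rangle
=\ii\,m_R(\lambda_k-\lambda_j)\langle\phi_k,Z\phi_j\rangle,\qquad
m_R(\omega)=\frac2\pi\int_{\omega/R}^{\omega R}\frac{\sin t}{t}\,\dd t .
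\]
For $\omega>0$ we have $|1-m_R(\omega)|\leq(\omega+2/\omega)/R$. The differences
$\omega=\lambda_k-\lambda_j$ with $\lambda_j\leq\lambda<\lambda_k$ are bounded
away from zero, so for them $|1-m_R(\omega)|\leq C\omega/R$. Fatou's lemma,
applied to $\|(\alpha_t(Z)-Z)\phi_j\|^2/t^2$ as $t\to0$, gives
\[
\sum_k(\lambda_k-\lambda_j)^2|\langle\phi_k,Z\phi_j\rangle|^2\leq[Z]^2 .
\]
Since $P$ has finite rank, there is $C$ independent of $R$ and $Z$ such that
\begin{equation}\label{EQ_offdiag}
\|P^\perp(\ii J(Z)+Z)P\|\leq C[Z]/R .
\end{equation}

\emph{Step 2: a Toda flow.} Let $X\in\g$ with $\|X\|\leq1$ and $[X]<\infty$. In
the space of bounded operators, solve
\[
G'(s)=-\ii\,G(s)\,J\big(G(s)^*XG(s)\big),\qquad G(0)=\mathrm{Id}.
\]
The vector field is Lipschitz on bounded sets. Since $J(G^*XG)$ is self-adjoint,
the solution is unitary, hence global. It is the norm limit, as
$\varepsilon\to0$, of the Euler scheme
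$G_{k+1}=G_k\exp(-\ii\varepsilon J(G_k^*XG_k))$. This scheme stays in $\G$, so
$G(s)\in\G$.

The operator $Z=G^*XG$ has norm at most one and solves
\[
Z'=\ii\big(J(Z)Z-ZJ(Z)\big).
\]
For each $t$, $\alpha_t(Z)$ solves the same equation. On the unit ball, the
right-hand side has Lipschitz constant at most $4\|J\|$. By Gronwall's lemma,
\begin{equation}\label{EQ_loss}
[Z(s)]\leq R^{16s/\pi}[X]\leq R^{1/2}[X],\qquad 0\leq s\leq s_0 .
\end{equation}
For a unit vector $\phi\in\LL$, the vector $y(s)=G(s)^*e^{sX}\phi$ satisfies
$y'=(\ii J(Z)+Z)y$, $\|y\|\leq e^s$ and $P^\perp y(0)=0$. The operator
$\ii J(Z)$ is skew-adjoint, so \eqref{EQ_offdiag} and \eqref{EQ_loss} give, on
$[0,s_0]$,
\[
\frac12\frac{\dd}{\dd s}\|P^\perp y\|^2
\leq\|P^\perp y\|^2+Ce^{s}R^{-1/2}[X]\,\|P^\perp y\| .
\]
Thus $\operatorname{dist}(e^{sX}\phi,G(s)\LL)=\|P^\perp y(s)\|=O(R^{-1/2})$,
uniformly in $\phi$. The subspaces $e^{sX}\LL$ and $G(s)\LL$ have the same finite
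dimension, so the second tends to the first as $R\to\infty$. Hence
$e^{sX}\LL\in\mathcal O$ for $0\leq s\leq s_0$.

\emph{Step 3: conclusion.} Let $X\in\g$ with $\|X\|\leq1$. The operators
$X_\varepsilon=\varepsilon^{-1}\int_0^\varepsilon\alpha_t(X)\,\dd t$ lie in the
unit ball of $\g$, satisfy $[X_\varepsilon]\leq2/\varepsilon$, and tend strongly
to $X$. By Step~2, $e^{sX}\LL=\lim e^{sX_\varepsilon}\LL$ belongs to $\mathcal O$
for $0\leq s\leq s_0$. Applying this to $G^*XG$, with $G\in\G$, we obtain
\[
e^{sX}G\LL=Ge^{sG^*XG}\LL\in\mathcal O .
\]
By continuity, $e^{sX}\mathcal O\subset\mathcal O$ for $0\leq s\leq s_0$. By
iteration, this holds for every $s\geq0$.
\end{proof}

\subsection{Localization of all states}

\begin{proposition}\label{PRO_localization}
Let Assumption~\ref{ASS_manifold} hold. Suppose that $X\in\g$ is the multiplication
by a continuous function, with maximum $M$. Then there are controls $w_n$ of
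amplitude at most $\rho$ such that
$(\Upsilon^{w_n})^*X\Upsilon^{w_n}\to M\,\mathrm{Id}$ strongly.
\end{proposition}

\begin{proof}
Fix $\lambda$ and $\varepsilon>0$, and let $O=\{X>M-\varepsilon\}$. If
$\phi\in\LL$ vanishes on $O$, so does $f(H_0)\phi$ for every polynomial $f$. Hence
so does each spectral component of $\phi$. By unique continuation
\cite{Aronszajn}, an eigenfunction on a connected manifold cannot vanish on a
nonempty open set, so $\phi=0$. As $\LL$ has finite dimension, there is $c>0$ with
$\|\phi\|_{L^2(O)}\geq c\|\phi\|$ on $\LL$. For $\phi\in\LL$ and $s\geq0$ we then
have
\[
\|e^{sX}\phi\|\geq c\,e^{s(M-\varepsilon)}\|\phi\|,\qquad
\|e^{sX}\phi\|_{L^2(\{X\leq M-2\varepsilon\})}\leq e^{s(M-2\varepsilon)}\|\phi\|.
\]
For $s$ large, the restriction of $M-X$ to $e^{sX}\LL$ therefore has norm at most
$3\varepsilon$. By Proposition~\ref{PRO_imaginary}, some control $w$ of amplitude
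at most $\rho$ satisfies $\|(M-X)\Upsilon^wP\|\leq4\varepsilon$. Now let
$\lambda\to\infty$ and $\varepsilon\to0$.
\end{proof}

\section{THE BOUNDED CASE: CLOSED MANIFOLDS}\label{SEC_bounded}

In this section Assumption~\ref{ASS_manifold} holds and $\rho\in(0,\infty]$.

\subsection{Semiclassical control laws}

On $T^*\Omega$, let $p(x,\xi)=|\xi|^2$. We write $\Phi_f^t$ for the Hamiltonian
flow of a function $f$, and $\{f,a\}$ for the derivative of $a$ along this flow.
The geodesic flow is $g^t=\Phi_p^t$. Let $\Op_h$ be a semiclassical quantization on
$\Omega$. Besides the rules for products and commutators, we use two standard
facts \cite[Chapters~11, 14 and~15]{Zworski}, valid for
$a\in C_c^\infty(T^*\Omega)$.
\begin{itemize}
\item As $h\to0$, $\Op_h(a)$ tends strongly to the multiplication by $a(x,0)$.
\item (Egorov's theorem.) Let $q\in C^\infty(\Omega,\R)$ and
$U=\exp(-\ii t(h^2H_0+q)/h)$. Up to $O(h^\infty)$ in norm, $U^*\Op_h(a)U$ is a
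compactly microlocalized pseudodifferential operator with principal symbol
$a\circ\Phi^t_{p+q}$. This is uniform for bounded $t$ and for $a$ in bounded
subsets of $C_c^\infty$.
\end{itemize}

\begin{definition}
A diffeomorphism $\Phi$ of $T^*\Omega$ is \emph{realized at cost $\ell$} if there
are signed controls $v_h$, of amplitude at most $\rho$ and with
$TV(v_h)\leq\ell/h^2$, such that for every $a\in C_c^\infty(T^*\Omega)$
\[
\lim_{h\to0}\big\|(\Upsilon^{v_h})^*\Op_h(a)\Upsilon^{v_h}
-\Op_h(a\circ\Phi)\big\|=0 .
\]
\end{definition}

By concatenation, a composition of such maps is realized at the sum of the costs.
For $\tau\in\R$, let $F_\tau=\int_0^\tau W\circ g^t\,\dd t$. We have
\begin{equation}\label{EQ_gain}
\{F_\tau,p\}=W-W\circ g^\tau .
\end{equation}
This function is bounded, so the flow of $F_\tau$ is complete.

\begin{lemma}\label{LEM_costs}
Let $\tau\in\R$ and $s>0$.
\begin{enumerate}
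\item[(i)] The map $g^\tau$ is realized at cost $0$.
\item[(ii)] If $\rho=\infty$, the map $\Phi^\tau_{p+W}$ is realized at cost $2$.
\item[(iii)] For every $\rho>0$, the map $\Phi^s_{F_\tau}$ is realized at cost
$2s$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i) and (ii), hold the value $0$, respectively $h^{-2}$, during the time
$\tau h$, and apply Egorov's theorem.

For (iii), let $Y_h=\int_0^\tau\alpha_{ht}(W)\,\dd t$. For fixed $h$, the Dyson
expansion gives, in norm,
\[
S_\eta:=e^{\ii\tau hH_0}e^{-\ii\tau hH_\eta}
=\mathrm{Id}-\ii\eta hY_h+O(\eta^2).
\]
Take $\eta=s/(nh^2)$. Then $S_\eta^n$ is the propagator of a signed control of
amplitude $\eta$ and total variation $2s/h^2$. As $n\to\infty$, it tends to
$e^{-\ii sY_h/h}$ in norm. We choose $n=n(h)$ so that $\eta\leq\rho$ and the error
is at most $h$.

Two applications of Egorov's theorem give
\[
\frac{\ii}{h}\big[\alpha_{ht}(W),\Op_h(a)\big]
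=\alpha_{ht}\Big(\frac{\ii}{h}\big[W,\alpha_{-ht}(\Op_h(a))\big]\Big)
=\Op_h(\{W\circ g^t,a\})+O(h).
\]
Integrating in $t$, we get
$\frac{\ii}{h}[Y_h,\Op_h(a)]=\Op_h(\{F_\tau,a\})+O(h)$, uniformly on bounded
subsets of $C_c^\infty$. The derivative of
\[
r\mapsto e^{\ii rY_h/h}\,\Op_h(a\circ\Phi_{F_\tau}^{s-r})\,e^{-\ii rY_h/h}
\]
is therefore $O(h)$ on $[0,s]$, which proves (iii).
\end{proof}

\subsection{From one classical trajectory to all quantum states}

\begin{definition}
A number $c$ is an \emph{attainable rate} if there are controls $u_L\in\U_\rho(L)$
such that $Q(u_L)/L\to c\,\mathrm{Id}$ weakly as $L\to\infty$.
\end{definition}

The operators $Q(u_L)/L$ lie in the ball of radius $\kappa$, on which the weak
operator topology is metrizable. Hence the attainable rates form a closed subset
of $[-\kappa,\kappa]$. By Lemma~\ref{LEM_recurrence}, signed controls may be used
in the definition.

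If $c$ is attainable, \eqref{EQ_work} gives $E(\Upsilon^{u_L}\psi)/L\to c$ for
every state $\psi$. If $c=\kappa$, the convergence of $Q(u_L)/L$ is strong,
because
\[
\|(Q(u_L)/L-\kappa)\psi\|^2\leq2\kappa^2-2\kappa\langle\psi,Q(u_L)\psi\rangle/L
\longrightarrow0 .
\]
Then \eqref{EQ_work} gives \eqref{EQ_quasimode}, and the upper bound of
Proposition~\ref{PRO_work} gives \eqref{EQ_slope}. To prove
Theorems~\ref{THM_bounded} and~\ref{THM_small}(b), it is thus enough to find
attainable rates arbitrarily close to $\kappa$.

\begin{proposition}\label{PRO_transfer}
If $\Phi$ is realized at cost $\ell>0$, then
$\ell^{-1}\max_{x\in\Omega}p(\Phi(x,0))$ is an attainable rate.
\end{proposition}

\begin{proof}
Let $X(x)=p(\Phi(x,0))$. We first show that $X\in\g$. Take
$\chi\in C_c^\infty(T^*\Omega)$ equal to one on $\{\Phi(x,0)\mid x\in\Omega\}$.
For a state $\psi$, let $\psi_h=\Upsilon^{v_h}\psi$. Then
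$\Op_h(\chi)\psi_h-\psi_h\to0$, and $h^2H_0\psi_h$ is bounded by
Proposition~\ref{PRO_work}. Since $h^2H_0\Op_h(\chi)=\Op_h(p\chi)+O(h)$,
\[
h^2E(\psi_h)=\langle h^2H_0\psi_h,\Op_h(\chi)\psi_h\rangle+o(1)
=\langle\psi_h,\Op_h(p\chi)\psi_h\rangle+o(1)
\longrightarrow\langle\psi,X\psi\rangle .
\]
By \eqref{EQ_work}, polarization and density, the bounded family $h^2Q(v_h)$ tends
weakly to $X$. Lemma~\ref{LEM_algebra} gives $X\in\g$.

Let $w_n$ be given by Proposition~\ref{PRO_localization}. For $L>TV(w_n)$, define
$h$ by $TV(w_n)+\ell/h^2=L$, and let $u_{n,L}$ be $w_n$ followed by $v_h$. Then
$TV(u_{n,L})\leq L$ and, by \eqref{EQ_work},
\[
Q(u_{n,L})=Q(w_n)+(\Upsilon^{w_n})^*Q(v_h)\Upsilon^{w_n}.
\]
For fixed $n$, $Q(u_{n,L})/L$ tends weakly to
$\ell^{-1}(\Upsilon^{w_n})^*X\Upsilon^{w_n}$ as $L\to\infty$. This limit tends to
$\ell^{-1}(\max X)\,\mathrm{Id}$ as $n\to\infty$. We conclude by letting $n=n(L)$
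tend to infinity slowly enough.
\end{proof}

\subsection{Large amplitudes: proof of Theorem~\ref{THM_bounded}}

We need a classical particle that starts at rest near the top of $W$ and reaches
the bottom. The use of a variational principle to find motions starting at rest is
classical, see \cite{Kozlov}.

Let $x_+$ and $x_-$ be a global maximum and a global minimum of $W$, and let
$\tau\geq1$. By Tonelli's theorem, the action
\[
\int_0^\tau\Big(\frac14|\dot\gamma|^2-W(\gamma)\Big)\dd t
\]
has a minimizer $\gamma$ among the absolutely continuous curves with
$\gamma(\tau)=x_-$. It solves the Euler--Lagrange equation, and $\dot\gamma(0)=0$
because the initial point is free. So $\gamma(t)$ is the projection of
$\Phi^t_{p+W}(x,0)$, where $x=\gamma(0)$.

Conservation of $p+W$ gives $W(\gamma(t))\leq W(x)$. The minimal action is
therefore at least $-\tau W(x)$. Now consider the curve that rests at $x_+$ until
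time $\tau-1$ and then follows a fixed path to $x_-$. Its action is at most
$-\tau\max W+C$, with $C$ independent of $\tau$. Hence $W(x)\geq\max W-C/\tau$, and
\[
p\big(\Phi^\tau_{p+W}(x,0)\big)=W(x)-\min W\geq2\kappa-C/\tau .
\]
By Lemma~\ref{LEM_costs}(ii) and Proposition~\ref{PRO_transfer}, some attainable
rate is at least $\kappa-C/(2\tau)$. Letting $\tau\to\infty$ proves
Theorem~\ref{THM_bounded}.\qed

\subsection{Small amplitudes: proof of Theorem~\ref{THM_small}}

(a) Choose $x_0$ with $\dd W(x_0)\neq0$. Since $F_1(x,0)=W(x)$, the trajectory of
$F_1$ from $(x_0,0)$ starts with $\dot\xi=-\dd W(x_0)$. Thus
$p(\Phi^s_{F_1}(x_0,0))>0$ for some $s>0$. Lemma~\ref{LEM_costs}(iii) and
Proposition~\ref{PRO_transfer} give a positive attainable rate, which depends
neither on $V$ nor on $\rho$.

(b) Parametrize $\gamma$ by arc length. Let $w=W\circ\gamma$, with maximum at
$\theta_+$ and minimum at $\theta_-$. Identifying vectors with covectors, set
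$\iota(\theta,r)=(\gamma(\theta),r\dot\gamma(\theta))$. Then $p\circ\iota=r^2$ and,
by the tangency hypothesis,
\[
g^t(\iota(\theta,r))=\iota(\theta+2tr,r),\qquad
\Phi^t_W(\iota(\theta,r))=\iota(\theta,r-tw'(\theta)).
\]
The flow of $W\circ g^t$ is $g^{-t}\circ\Phi_W^s\circ g^t$. It follows that $\iota$
carries the planar Hamiltonian field of $\int_0^\tau w(\theta+2tr)\,\dd t$ to that
of $F_\tau$. We may therefore work in the $(\theta,r)$ plane. By \eqref{EQ_gain},
along the flow of $F_\tau$,
\begin{equation}\label{EQ_plane}
\frac{\dd(r^2)}{\dd s}=w(\theta)-w(\theta+2\tau r).
\end{equation}

The function $w$ is not constant. As in (a), a map realized at some cost $\ell_0$
sends a point with $r=0$ to a point with $r=r_0\neq0$. Fix $R>r_0^2$ and
$0<\varepsilon<\kappa$. As long as $r_0^2\leq r^2\leq R$, we repeat the following
step. First move to $(\theta_+,r)$ by the geodesic flow, at no cost. Then follow
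the flow of $F_\tau$, with $\tau=(\theta_--\theta_+)/(2r)$, during a time $s$.

At the start of this flow, the derivative \eqref{EQ_plane} equals $2\kappa$. By
compactness, we can choose $s>0$ independent of $r$ so that each step increases
$r^2$ by at least $2s(\kappa-\varepsilon)$. Each step costs $2s$. After finitely
many steps we have $r^2>R$, at a total cost
$\ell\leq\ell_0+r^2/(\kappa-\varepsilon)$. By Proposition~\ref{PRO_transfer}, some
attainable rate is at least
\[
\frac{r^2}{\ell}\geq\Big(\frac{\ell_0}{R}+\frac1{\kappa-\varepsilon}\Big)^{-1}.
\]
Letting $R\to\infty$ and $\varepsilon\to0$ proves Theorem~\ref{THM_small}.\qed

\section{THE UNBOUNDED CASE: OSCILLATORS}\label{SEC_unbounded}

We write $D=-\ii\nabla$.

\subsection{The extremal system: proof of Theorem~\ref{THM_exponent}(b)}

We squeeze the state by repeated jumps, as in \cite{JA}, and we place the jumps at
the edge of the admissible interval. Rescaling $u$, we may assume $\beta=1$, so that
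$H_u=(1-u)D^2+(1+u)x^2$. For Schwartz functions, integration by parts gives
\[
\|H_0\psi\|^2-\|W\psi\|^2=4\Re\langle x^2\psi,D^2\psi\rangle
=4\|xD\psi\|^2-4\|\psi\|^2 .
\]
So Assumption~\ref{ASS} holds with $\|B\|_A\leq1$.

For $|u|<1$, let $U_u$ be the propagator of $H_u$ over the quarter period
$\pi/(4\sqrt{1-u^2})$, and let $r_u=\sqrt{(1+u)/(1-u)}$. The Heisenberg equations
$\dot x=2(1-u)D$, $\dot D=-2(1+u)x$ yield
\[
U_u^*\,x\,U_u=D/r_u,\qquad U_u^*\,D\,U_u=-r_u\,x .
\]
For $0<\eta<\rho$, the operator $\Upsilon=(U_{\rho-\eta}U_\rho)^n$ is the
propagator of a control in $\U_\rho(2\rho+2n\eta)$. It satisfies
$\Upsilon^*x\Upsilon=(-r_\rho/r_{\rho-\eta})^nx$. Hence, for every state $\psi$,
\[
E(\Upsilon\psi)\geq(r_\rho/r_{\rho-\eta})^{2n}\|x\psi\|^2,
\qquad\text{and so}\qquad
\Lambda^-_\rho(\psi)\geq\frac{\log r_\rho-\log r_{\rho-\eta}}{\eta}.
\]
As $\eta\to0$, the last quotient tends to $1/(1-\rho^2)$. Comparison with
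Theorem~\ref{THM_exponent}(a) shows that $\|B\|_A=1$ and that both exponents equal
$1/(1-\rho^2)$.\qed

\subsection{Polynomial oscillators: proof of Theorem~\ref{THM_polynomial}}

The operator $H_0$ is essentially self-adjoint on $C_c^\infty(\R^d)$ and has
compact resolvent. On this core,
$\|H_0\psi\|^2\geq\int(V^2-\Delta V)|\psi|^2$. Hence $V$ and $W$ are bounded
relatively to $H_0$, and Assumption~\ref{ASS} holds. If $\deg W<m$, then
$|W|\leq\varepsilon V+C_\varepsilon$ for every $\varepsilon>0$. In that case
$\beta=0$, and Theorem~\ref{THM_exponent}(a) gives $\Lambda^+_\rho=0$.

From now on $\deg W=m$. We will show that, for a bounded total variation, a fixed
fraction of the wave function can be moved to a much higher energy. The gain in
energy can be made large without decreasing the fraction.

\subsubsection{The classical step}

Let $V_m$ and $W_m$ be the homogeneous parts of degree $m$. Changing the signs of
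$W$ and $u$ if necessary, we assume that $W_m$ takes a positive value. Decreasing
$\rho$, we assume that $V_m+\rho W_m>0$ outside the origin. Let
$p_u=|\xi|^2+V_m+uW_m$, and let $\mathcal D$ be the group generated by the
Hamiltonian flows of $p_0$ and $p_\rho$, which are complete. Define the dilations
$\delta_K(x,\xi)=(Kx,K^{m/2}\xi)$.

By Sard's theorem, we can choose $\nu$ with $0<\nu<\max_{|x|=1}W_m$ which is not a
critical value of $W_m$ on the unit sphere. (For $d=1$, both points of the sphere
count as critical.) Set
\[
\Sigma=\{\xi\in\R^d\mid 1\leq|\xi|\leq2,\ W_m(\xi)\geq\nu|\xi|^m\},
\]
and let $\Sigma^\circ$ be the open set defined by the strict inequalities.

\begin{lemma}\label{LEM_classical}
There are $a_1,\dots,a_N\in C_c^\infty(\R^{2d},[0,1])$ with the following
properties. Their sum $a$ equals one near $\{0\}\times\Sigma$ and vanishes near
$\{\xi=0\}$. For every large enough $K$, there are
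$\Phi_1,\dots,\Phi_N\in\mathcal D$ such that
$a\circ\delta_K^{-1}\circ\Phi_j=1$ on the support of $a_j$.
\end{lemma}

\begin{proof}
Let $\xi_0\in\Sigma$. We claim that the $\mathcal D$-orbit of $(0,\xi_0)$ contains
a point $(x,\xi)$ with $b\nabla W_m(x)\in\Sigma^\circ$ for some $b>0$.

Choose $\varepsilon>0$ such that $[\nu-\varepsilon,\nu]$ contains no critical
value. Following the flow of $p_0$ for a short time, we reach a position $x\neq0$
with $W_m(x/|x|)>\nu-\varepsilon$. By the orbit theorem \cite{Sussmann}, the
integral curves of the Lie bracket of the two generating fields stay in the orbits
of $\mathcal D$. Up to a nonzero constant, this bracket is the Hamiltonian field of
$\xi\cdot\nabla W_m(x)$. Its equations are $\dot x=\nabla W_m(x)$ and a linear
equation for $\xi$.

After a change of time, the first equation becomes
$\dot x=|x|^{2-m}\nabla W_m(x)$. This equation is homogeneous of degree one, so its
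solution is global and does not vanish. The direction $x/|x|$ follows the gradient
flow of $W_m$ on the sphere. It accumulates at a critical point $\omega$ with
$W_m(\omega)>\nu-\varepsilon$, and hence $W_m(\omega)>\nu$. By Euler's identity,
$\nabla W_m(\omega)=mW_m(\omega)\,\omega$. The claim follows by stopping when
$x/|x|$ is close to $\omega$.

By compactness, $\{0\}\times\Sigma$ is covered by finitely many open sets $O_j$,
with $\Psi_j\in\mathcal D$ and $b_j>0$ such that
$b_j\nabla W_m(x)\in\Sigma^\circ$ for all $(x,\xi)\in\Psi_j(O_j)$. We may assume
that the $O_j$ do not meet $\{\xi=0\}$. Let $(a_j)$ be a partition of unity near
$\{0\}\times\Sigma$, with $a_j\in C_c^\infty(O_j,[0,1])$.

Consider the maps $k_j(x,\xi)=(x,\xi+K^{m/2}b_j\nabla W_m(x))$. We have
\[
\delta_K^{-1}\circ k_j(x,\xi)=\big(x/K,\ K^{-m/2}\xi+b_j\nabla W_m(x)\big).
\]
For $K$ large, this map sends the compact set $\Psi_j(\operatorname{supp}a_j)$
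into the interior of $\{a=1\}$. Now $k_j$ belongs to the flow of
$W_m=(p_\rho-p_0)/\rho$. By the product formula for flows, it is a locally uniform
limit of elements of $\mathcal D$. We take $\Phi_j=\tilde k_j\circ\Psi_j$, with
$\tilde k_j\in\mathcal D$ close enough to $k_j$.
\end{proof}

The integer $N$ does not depend on $K$. We fix $K\geq8N$ to which the lemma
applies, together with the maps $\Phi_j$.

\subsubsection{The quantum step}

For $\sigma\geq1$ and $f\in C_c^\infty(\R^{2d})$, let $\Op^\sigma(f)$ be the Weyl
quantization of $f\circ\delta_\sigma^{-1}$. In the variable $x/\sigma$, this is the
semiclassical Weyl quantization of $f$ with $h=\sigma^{-1-m/2}$. In the same
variable, $\sigma^{-m}H_u$ is the quantization of $p_u$ plus a polynomial whose
coefficients are $O(1/\sigma)$. The composition formula with a polynomial symbol is
a finite sum \cite[Chapter~4]{Zworski}, and it gives, in norm,
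\[
\frac{\ii}{h}\big[\sigma^{-m}H_u,\Op^\sigma(f)\big]
=\Op^\sigma(\{p_u,f\})+O(1/\sigma).
\]
We integrate this as in the proof of Lemma~\ref{LEM_costs}. For $u\in\{0,\rho\}$,
$\tau\in\R$ and $U=\exp(-\ii\tau\sigma^{1-m/2}H_u)$, we obtain
$U^*\Op^\sigma(f)U=\Op^\sigma(f\circ\Phi_{p_u}^\tau)+O(1/\sigma)$.

Each $\Phi_j$ is a finite product of such flows. Hence there are propagators
$U_{j,\sigma}$ of signed controls with values in $\{0,\rho\}$ such that
\[
U_{j,\sigma}^*\,\Op^{K\sigma}(a)\,U_{j,\sigma}
=\Op^\sigma(a\circ\delta_K^{-1}\circ\Phi_j)+O(1/\sigma).
\]
Only the durations of these controls depend on $\sigma$. Their total variations
are thus bounded by a constant $L_0>0$. Multiplying by $\Op^\sigma(a_j)$, using
Lemma~\ref{LEM_classical} and summing over $j$, we get
\[
\Op^\sigma(a)=\sum_{j=1}^N\Op^\sigma(a_j)\,U_{j,\sigma}^*\,
\Op^{K\sigma}(a)\,U_{j,\sigma}+O(1/\sigma).
\]
For large $\sigma$ we have $\|\Op^\sigma(a_j)\|\leq2$. So there are $C_0>0$ and
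$\sigma_*\geq1$ such that, for all $\sigma\geq\sigma_*$ and all states $\psi$,
\begin{equation}\label{EQ_step}
\max_j\|\Op^{K\sigma}(a)U_{j,\sigma}\psi\|
\geq\frac1{2N}\Big(\|\Op^\sigma(a)\psi\|-\frac{C_0}{\sigma}\Big).
\end{equation}
Finally, write $a=\sum_l f_l\,\xi_l$ with $f_l=a\xi_l/|\xi|^2\in C_c^\infty$. Then
$\Op^\sigma(a)=\sigma^{-m/2}\sum_l\Op^\sigma(f_l)D_l+O(h)$. Since
$E(\psi)\geq\|\nabla\psi\|^2+1$, this yields
\begin{equation}\label{EQ_energy}
\|\Op^\sigma(a)\psi\|\leq C\sigma^{-m/2}E(\psi)^{1/2}.
\end{equation}

\subsubsection{Initialization and iteration}

Let $\psi$ be a state, and let $\omega$ maximize $W_m$ on the unit sphere. As
$R\to\infty$, $R^{1-m}\nabla W(R\omega)\to mW_m(\omega)\,\omega$. So there are $b>0$
and a nonempty open set $O\subset\R^d$ on which $b\nabla W\in\Sigma^\circ$.

For some $t>0$, the state $\tilde\psi=e^{-\ii tH_0}\psi$ is not zero on $O$.
Otherwise, by averaging in time, each spectral component of $\psi$ would vanish on
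$O$, which contradicts unique continuation.

Let $T_\sigma=\exp(\ii b\sigma^{m/2}W)$. By the definition of the Weyl
quantization,
\[
\Op^\sigma(a)=(2\pi)^{-2d}\int\hat a(y,\eta)\,
e^{\ii(y\cdot x/\sigma+\eta\cdot D/\sigma^{m/2})}\,\dd y\,\dd\eta .
\]
The exponential is the translation by $\sigma^{-m/2}\eta$, multiplied by a phase
that tends pointwise to one as $\sigma\to\infty$. After conjugation by $T_\sigma$,
it tends strongly to the multiplication by $e^{\ii b\eta\cdot\nabla W}$. By
dominated convergence,
\[
\lim_{\sigma\to\infty}\|\Op^\sigma(a)T_\sigma\tilde\psi\|
=\|a(0,b\nabla W)\tilde\psi\|>0 .
\]
Fix $\sigma_0\geq\sigma_*$ with
$\|\Op^{\sigma_0}(a)T_{\sigma_0}\tilde\psi\|>2C_0/\sigma_0$. The operator $W$ is
essentially self-adjoint on $D(A)$, so \eqref{EQ_trotter} remains valid and
approximates $T_{\sigma_0}$. Thus a signed control of amplitude at most $\rho$, with
some finite total variation $L_1$, steers $\psi$ to a state $\psi_0$ such that
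\[
q:=\|\Op^{\sigma_0}(a)\psi_0\|\geq2C_0/\sigma_0 .
\]

Let $\sigma_n=K^n\sigma_0$, and suppose that $\psi_n$ satisfies
$\|\Op^{\sigma_n}(a)\psi_n\|\geq q(4N)^{-n}$. Since $K\geq4N$, this lower bound is
at least $2C_0/\sigma_n$. By \eqref{EQ_step}, there is $j$ such that
$\psi_{n+1}=U_{j,\sigma_n}\psi_n$ satisfies the same inequality at rank $n+1$. By
\eqref{EQ_energy}, and because $m\geq2$ and $K\geq8N$,
\[
E(\psi_n)^{1/2}\geq C^{-1}q\,\Big(\frac{K^{m/2}}{4N}\Big)^n\geq C^{-1}q\,2^n .
\]
The state $\psi_n$ is reached from $\psi$ by a signed control of total variation at
most $L_1+nL_0$. Lemma~\ref{LEM_recurrence} gives
$\Lambda^-_\rho(\psi)\geq(\log4)/L_0$. As $L_0$ does not depend on $\psi$, this
proves Theorem~\ref{THM_polynomial}.\qed

\section{CONCLUSIONS}

\subsection{Contribution}

On a closed connected manifold with smooth potentials and nonconstant $W$, the
least total variation needed to bring a given state to the energy $M$ is
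asymptotic to $2M/(\max W-\min W)$, when amplitude and duration are free. For
targets described by their energy, this solves to leading order the optimal control
problem raised at the end of \cite{TV}. For relatively bounded couplings, we have
found the best exponent in Kato's estimate. Among elliptic polynomial oscillators,
we have characterized those for which the growth is exponential.

\subsection{Perspectives}

Two constants are not determined here. The first is the optimal slope under an
amplitude constraint, when the hypothesis of Theorem~\ref{THM_small}(b) fails. The
second is the exact exponent of a given polynomial oscillator. In addition, our use
of recurrence gives no useful bound on the duration of the controls. It would be
interesting to know how much time the optimal rates require.

\end{document}
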